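# A Short Proof of the Separation Theorem for Learning With Prescribed Sets of Errors

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Gold [6] proved that no one algorithm learns every recursive function in the limit. Later work made learning easier by letting the final program err, either finitely often [2,3] or on a sparse infinite set [10]. Gasarch, Sitaraman, Smith and Velauthapillai [5] required instead that the errors form a set from a prescribed class, such as the regular sets. (More recently, general notions of tolerated error have been studied for the learning of r.e. sets [4].) The main theorem of [5] says that enlarging the prescribed class strictly increases what can be learned, provided the larger class contains an infinite recursive set that is immune, up to finite variation, to the smaller one. This note gives a simpler proof of that theorem.

We use the model of [5]. Fix an acceptable programming system $\varphi_0,\varphi_1,\ldots$. An *inductive inference machine* (IIM) is an algorithm that reads an enumeration of the graph of a partial recursive function and from time to time outputs a program. It *converges* to $q$ if its outputs are finite in number and end with $q$, or are infinite in number and almost all equal $q$.

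Two values of partial functions count as equal if both are undefined, or both are defined and the same. A set $E$ is an *error set* of program $q$ for $f$ if

$$f(x)\neq\varphi_q(x)\ \text{ for all } x\in E,\qquad f(x)=\varphi_q(x)\ \text{ for all } x\in \operatorname{dom}f-E .$$

Let $A$ be a class of sets. An IIM *$A$-identifies* $f$ if, on each enumeration of the graph of $f$, it converges to a program having an error set for $f$ in $A$. A set $S$ of partial recursive functions is in $EX^A$ if one IIM $A$-identifies all its members, and in $EX_0^A$ if it does so with a single conjecture. A stricter criterion, also considered in [5], demands $f(x)=\varphi_q(x)$ for all $x\notin E$. Our proof covers both criteria.

The only earlier proof we know of is the one in [5]. It builds a partial function in stages while diagonalizing against the machine's conjectures, and then divides into cases according to where that function was left undefined. The proof below needs neither the diagonalization nor those cases. It uses one pass through the binary strings and one application of Kleene's recursion theorem [9]: *for every partial recursive $\theta$ there is an $e$ such that $\varphi_e(x)=\theta(e,x)$ for all $x$.* Section III compares the two proofs and credits the ideas used.

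## II. Inference with a prescribed set of errors

**Definition** [5]: An infinite set $L$ is *$A$-fvimmune* if $A$ contains no finite variant of an infinite subset of $L$.

As usual for immunity, $L$ is infinite by definition. This is tacit in [5] and is necessary, since a finite set would meet the condition vacuously, even with $A=B$ in Theorem 2. We write $h[n]$ for the string $h(0)\cdots h(n-1)$.

**THEOREM 1.** If $L$ is recursive and $A$-fvimmune, then $EX_0^{\{L\}}-EX^A\neq\emptyset$.

**Proof:** Let $S$ consist of the partial recursive functions

$$f_{e,h}(x)=\begin{cases}2e+h(x)&\text{if } x\in L,\\ \varphi_e(x)&\text{if } x\notin L,\end{cases}$$

where $e\in\mathbb N$ and $h:\mathbb N\to\{0,1\}$ is recursive. An IIM can read $e$ from any value on $L$ and output a program that equals $2e+2$ on $L$ and $\varphi_e$ elsewhere. This program differs from $f_{e,h}$ exactly on $L$, so $S\in EX_0^{\{L\}}$.

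Suppose that an IIM $M$ $A$-identifies every member of $S$. Present $f_{e,h}$ to $M$ in rounds $t=0,1,\ldots$. Round $t$ lists $(t,2e+h(t))$ if $t\in L$, and then the new pairs $(x,\varphi_e(x))$ with $x\notin L$ and $x\le t$ that are computed within $t$ steps. The first $n$ rounds can be computed from $e$ and $h[n]$. Let $M_e(h[n])$ be the last program that $M$ outputs within $n$ steps using only those rounds, or $0$ if there is none. Then $M_e(\beta)$ is a total recursive function of $e$ and the binary string $\beta$. For recursive $h$, the values $M_e(h[n])$ converge to $M$'s final program on $f_{e,h}$.

Let $\beta_0,\beta_1,\ldots$ list the binary strings by length, and lexicographically within each length. For each $e$, let $\alpha^e_0$ be the empty string and put

$$\alpha^e_{s+1}=\begin{cases}\beta_s&\text{if } \beta_s \text{ extends } \alpha^e_s \text{ and } M_e(\beta_s)\neq M_e(\alpha^e_s),\\ \alpha^e_s&\text{otherwise.}\end{cases}$$

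This is total recursive in $e$ and $s$. By the recursion theorem, fix $e$ such that

$$\varphi_e(x)=\varphi_{M_e(\alpha^e_x)}(x)\quad\text{for all } x. \tag{1}$$

If $\alpha^e_s$ changed infinitely often, then $h=\bigcup_s\alpha^e_s$ would be recursive and $M_e(h[n])$ would not converge. So $\alpha^e_s$ settles on some string $\alpha$. Let $q=M_e(\alpha)$. Every proper extension $\beta$ of $\alpha$ is examined after $\alpha$ has been reached and fails to replace it, so $M_e(\beta)=q$. Hence $M$ converges to $q$ on both

$$f_{e,\,\alpha000\cdots}\qquad\text{and}\qquad f_{e,\,\alpha111\cdots}.$$

These two functions are defined on the infinite set $L$ and differ at almost all of its points. So one of them, call it $f$, differs from $\varphi_q$ on an infinite set

$$D=\{x\in L\mid f(x)\neq\varphi_q(x)\}.$$

For almost all $x\notin L$, on the other hand, (1) gives $f(x)=\varphi_e(x)=\varphi_q(x)$. Every error set of $q$ for $f$ is therefore a finite variant of $D$. Since $L$ is $A$-fvimmune, no such set is in $A$, a contradiction. ☒

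The machine in the first paragraph of the proof meets the stricter criterion, and a machine that fails the ordinary criterion also fails the stricter one. So Theorem 1 and its consequences hold under either. The first consequence is the main result of [5].

**THEOREM 2.** Let $A\subseteq B$ be classes of sets. If $B$ contains a recursive $A$-fvimmune set, then $EX^A$ is a proper subset of $EX^B$.

**Proof:** The inclusion follows from $A\subseteq B$. If $L\in B$ is recursive and $A$-fvimmune, then $EX_0^{\{L\}}\subseteq EX^B$, so the inclusion is proper by Theorem 1. ☒

As an illustration we recover two separations from [5]. Words over $\{a,b,c\}$ are identified with natural numbers by a recursive bijection.

**COROLLARY 3.** $EX^{REGULAR}\subsetneq EX^{CONTEXT\ FREE}\subsetneq EX^{CONTEXT\ SENSITIVE}$.

**Proof:** By the pumping lemmas [7], the context free set $\{a^nb^n\mid n\ge1\}$ has no infinite regular subset, and the context sensitive set $\{a^nb^nc^n\mid n\ge1\}$ has no infinite context free subset. The regular and the context free sets are closed under finite variation, so both sets are fvimmune as required. Apply Theorem 2. ☒

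## III. Relations to earlier proofs

The overall plan comes from [5]. There too the target names a program for its own values off $L$, the successful learner is deliberately wrong on $L$, and the counterexample copies the opposing machine's conjecture off $L$. Some such copying is natural. If $\mathbb N\in A$, a program for the empty function has an error set in $A$ for every total function, so one must stop the machine from succeeding by making extra errors.

The construction in [5, Theorems 1 and 2] interleaves three tasks. It searches for mind changes, copies the current conjecture off $L$, and contradicts that conjecture on $L$ wherever it is seen to halt. Each stage must keep track of the arguments that are still undefined. When the machine converges, there are three cases: the constructed function is defined on almost all of $L$, on an infinite part of $L$ that omits infinitely many points, or on a finite part of $L$. The last case requires a further function to be built.

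Here the values on $L$ come from a total sequence $h$ that can be chosen independently of $\varphi_e$. This has three effects.

1. The search for mind changes concerns only binary strings, so there are no undefined arguments to track.
2. All the copying is done by equation (1), which cannot conflict with the search.
3. No conjecture is ever run in order to contradict it. Two constant tails replace the diagonalization and its three cases, and it no longer matters where $\varphi_q$ halts.

The individual devices are known. The string $\alpha$ is a locking sequence in the style of Blum and Blum [2]. Equation (1) is the standard way to obtain a fixed point up to finitely many differences for a limit recursive function, a notion due to Arslanov [1] (see also [8]). A choice between a tail of zeros and a tail of ones is used in [5, Theorem 8] against machines with a bounded number of mind changes. What we add is the way they are combined. None of these results is assumed in Section II.

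## IV. Conclusions

We reproved the separation theorem of [5] under its original hypotheses and for both of its success criteria, with a separating class that is learned in one conjecture. The argument rests on one observation. A machine that converges on all of $S$ must give the same final program for two functions that differ almost everywhere on $L$, and the recursion theorem makes that program almost correct off $L$.
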